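# Observer design from level-set measurements for semilinear parabolic systems over general multidimensional domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state estimation for $\partial_tz=\Delta z+f(z)$, with known $f\in C^1$ and known Dirichlet input, when the sensor reports only where $z$ lies relative to a set $\Theta$ of thresholds spanning its range. First, we attach to $f$ and $\Theta$ an explicit number $\kappa(\Theta)$, related to Newton's method for $f$. If $\kappa(\Theta)>0$ and $f'$ is bounded above on the range, an observer reconstructs the state at every exponential rate below $\kappa(\Theta)$, on every bounded open set. In dimension $d\ge2$ no observer achieves a larger rate on all domains, and if $\kappa(\Theta)<0$ none converges on all domains. The thresholds needed for convergence therefore do not change when $f$ is multiplied by a large constant. Next, we determine the optimal thresholds and, for globally Lipschitz $f$ on smooth domains, obtain a stabilizing boundary output feedback. Finally, we show that the sign of an Allen–Cahn solution with $|z|<1$ reconstructs it exponentially on any bounded domain, provided that its $L^2$ norm stays away from zero.

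## 1. Introduction

### 1.1. Background

Observers for semilinear parabolic equations usually rely on sensors that resolve the diffusion length. This is so for nudging [2, 8] and for oblique projection observers [17], where the sensors must be refined as the nonlinearity grows. Liu, Zhou, Han and Peng [14] gave the principle a geometric form. They measure the state on the interfaces of a fixed partition and impose these values on a copy of the plant. The error decays if the first Dirichlet eigenvalue of each cell exceeds the Lipschitz constant $L$. They ensure this by making every cell have volume at most a constant times $L^{-d/2}$. They then ask how to place the interfaces economically, and list the removal of the Lipschitz assumption as a direction for future work.

There is a second way to obtain Dirichlet data on a hypersurface: fix the value and measure the position. Front positions are the data available in cardiac mapping, wildfire monitoring and tumor imaging [6, 7, 16]. Collin, Chapelle and Moireau [6] designed a reaction–diffusion observer for such data and showed that its correction has a stabilizing effect on the linearized error. Convergence under sufficient conditions was proved in [7] for a hyperbolic–elliptic tumor model. We know of no global convergence theorem for reaction–diffusion equations with level-set data, and of no result saying which level sets are needed. Treating the quantization as noise leaves an error of the size of the quantization step.

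We apply the observer of [14] on the measured level sets. The resulting cells are unknown in advance and may be large and irregular. However, the solution itself supplies their spectral gap. Between the levels $\alpha$ and $\beta$, the function $z-\alpha$ is a positive solution of the heat equation with potential $f(z)/(z-\alpha)$. Smaller potentials should therefore produce decay there. This leads to a criterion that involves no geometry, and we prove that the criterion is sharp.

### 1.2. Problem formulation

Let $\Omega\subset\mathbb R^d$ be a bounded open set, $f\in C^1(\mathbb R)$ and $0<T\le\infty$. Consider

$$
\begin{cases}
\partial_tz=\Delta z+f(z), & x\in\Omega,\ 0<t<T,\\
z=U, & x\in\partial\Omega,\\
z(\cdot,0)=z^0,
\end{cases}
\tag{1.1}
$$

where $f$ and $U$ are known and $z^0$ is not.

Let $\Theta\subset\mathbb R$ be a nonempty closed set of *thresholds*, with convex hull $J$. The components of $J\setminus\Theta$ are bounded open intervals, called *bands*. A *trajectory* is a solution $z\in C(\overline\Omega\times[0,T))\cap C^{2,1}(\Omega\times(0,T))$ with values in $J$. The measurement is

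$$
h(x,t)=q(z(x,t)),\qquad
q(s)=\begin{cases}(\alpha+\beta)/2,& s\text{ in a band }(\alpha,\beta),\\ s,&\text{otherwise.}\end{cases}
\tag{1.2}
$$

Equivalently, the sensor reports the signs of $z-\theta$ for $\theta\in\Theta$. Unlike the sensors of [14], it views all of $\Omega$, but for finite $\Theta$ it gives the value of $z$ only on finitely many level sets.

For a band $I=(\alpha,\beta)$ and $s\in I$, define

$$
m(s)=\max\Big\{\frac{f(s)}{s-\alpha},\frac{-f(s)}{\beta-s}\Big\},\qquad
\kappa_I=\inf_{I}\,(m-f'),\qquad \kappa(\Theta)=\inf_I\kappa_I .
\tag{1.3}
$$

Note that $m(s)<f'(s)$ exactly when $f'(s)>0$ and the Newton iterate $N(s)=s-f(s)/f'(s)$ lies in $I$. Thus $\kappa(\Theta)\ge0$ says that every Newton step from a point with $f'>0$ leaves its band. Replacing $f$ by $Lf$, $L>0$, multiplies $\kappa(\Theta)$ by $L$.

### 1.3. Novelties and Contributions

1. **Exact reconstruction.** If $\kappa(\Theta)>0$ and $f'$ is bounded above on $J$, an observer converges globally at every rate below $\kappa(\Theta)$, with constants independent of $\Omega$, $d$ and $U$ (Theorem 2). For compact $J$, finitely many bands, smooth $\Omega$ and bounded $\nabla z$, ordinary nudging by $q(z)-q(\hat z)$ with a large gain does the same and tolerates measurement errors (Theorem 3).

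2. **Optimality among all observers.** For $d\ge2$, no positive rate above $\kappa(\Theta)$ is attainable on all smooth domains. If $\kappa(\Theta)<0$, reconstruction is impossible on some domain (Theorem 5). Sensor placement thus reduces to piercing a family of intervals (Proposition 6).

3. **Output feedback.** For globally Lipschitz $f$, smooth connected $\Omega$, $J=\mathbb R$ and $\kappa(\Theta)>0$, the measurement (1.2) and a nonlinear control on any open part of the boundary stabilize any reference trajectory (Theorem 8).

4. **Unstable equilibria.** A zero of $f$ in $J$ with $f'>0$ prevents $\kappa(\Theta)>0$ for finite $\Theta$. We determine what few thresholds achieve in the two standard cubic cases. For the unbalanced bistable cubic and $d\ge2$, accuracy $\varepsilon$ on all domains takes exactly $\log_2\log(1/\varepsilon)+O(1)$ thresholds (Theorem 9). For Allen–Cahn, the sign of $z$ alone gives exponential convergence when $|z|<1$ and $\|z\|_{L^2}$ stays away from zero (Theorem 10).

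On a band where $f>0$, the inequality $m>f'$ is the strong KPP condition, shifted to the lower threshold. Its use for uniqueness of positive steady states is classical [3, 4, 13]. Our comparison argument combines a contraction metric in the sense of [15] with the invariance of convex sets [18]. The lower bound uses the absorption produced by small holes [5].

### 1.4. Organization

Section 2 treats the observers, their optimality and sensor placement. Section 3 gives the controller. Section 4 analyzes three reaction terms, and Section 5 concludes.

### 1.5. Notation

The supremum norm on $\Omega$ is $\|\cdot\|$, and $|E|$ is the Lebesgue measure of $E$. The projection of $\mathbb R$ onto the closure of an interval $I$ is $P_I$. The first Dirichlet eigenvalue of $-\Delta$ on $\Omega$ is $\lambda_1(\Omega)$. A domain is a connected open set.

## 2. State Estimation

### 2.1. Preliminaries

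For each band $I$, fix $\Lambda=\Lambda_I>\max\{\kappa_I,\sup_I|f'|\}$ and extend $f|_I$ to $\mathbb R$ by

$$
f_I(s)=f(P_Is)+\Lambda(P_Is-s).
$$

**Lemma 1.** *Let $I=(\alpha,\beta)$ be a band, let $0<\gamma<\kappa\le\kappa_I$, and let $L\ge\max\{0,\sup_If'\}$. Set*

$$
\varepsilon=\frac{\kappa-\gamma}{L+\kappa}\,e^{-3(1+L/\kappa)}.
\tag{2.1}
$$

*There is a concave, piecewise affine function $\phi$ on $\mathbb R$ such that $\phi\le1+\varepsilon$, $\phi\ge\varepsilon$ on $\overline I$, and*

$$
f_I'\phi-f_I\phi'\le-\gamma\phi\qquad\text{a.e. on }\{\phi>0\}.
\tag{2.2}
$$

*Proof.* At a zero of $f$ in $I$ we have $m=0$, hence $f'\le-\kappa$. So there is $c\in[\alpha,\beta]$ with $f>0$ on $(\alpha,c)$ and $f<0$ on $(c,\beta)$. Put

$$
\phi(s)=\varepsilon+\min\Big\{1,\frac{s-\alpha}{c-\alpha},\frac{\beta-s}{\beta-c}\Big\},
$$

omitting any fraction whose denominator is zero. Outside $\overline I$ we have $f_I'=-\Lambda$ and $f_I\phi'\ge0$, which gives (2.2). By symmetry it remains to treat $(\alpha,c)$.

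Write $r=(s-\alpha)/(c-\alpha)$ and $p(r)=f(s)/(c-\alpha)$. Then

$$
p'\le L,\qquad p(1)\ge0,\qquad p\ge r(p'+\kappa).
$$

The last inequality says $(p/r)'\le-\kappa/r$, so $p(r)\ge\kappa r\log(1/r)$.

Inequality (2.2) reads $p\ge(r+\varepsilon)(p'+\gamma)$. Suppose that it fails at $r$. Then $r(\kappa-\gamma)<\varepsilon(L+\kappa)$, that is, $r<r_0:=e^{-3(1+L/\kappa)}$. Since $\varepsilon\le r_0$, we also get $p(r)<2r_0(L+\kappa)$. Hence

$$
p(r_0)\le p(r)+Lr_0<3r_0(L+\kappa)=\kappa r_0\log(1/r_0),
$$

a contradiction. ∎

For a continuous piecewise affine $\phi$, let $S_\sigma$ be the flow of $\dot s=\phi(s)$. It preserves $\{\phi>0\}$. If $\phi(a)>0$ and $b=S_\sigma(a)$, then

$$
\int_a^b\frac{ds}{\phi}=\sigma,\qquad
S_\sigma'(a)=\frac{\phi(b)}{\phi(a)},\qquad
S_\sigma''(a)=\phi(b)\,\frac{\phi'(b)-\phi'(a)}{\phi(a)^2}.
\tag{2.3}
$$

The last formula holds when $a$ and $b$ are not corners of $\phi$. For the weight of Lemma 1, $S_\sigma$ is therefore concave on $\{\phi>0\}$ if $\sigma\ge0$, and convex if $\sigma\le0$. Integrating (2.2), written as $(f_I/\phi)'\le-\gamma/\phi$, gives

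$$
\frac{f_I(b)}{\phi(b)}\le\frac{f_I(a)}{\phi(a)}-\gamma\sigma,\qquad \sigma\ge0.
\tag{2.4}
$$

### 2.2. Observer Design

The measurement determines the open cells $D_I=\{(x,t)\in\Omega\times(0,T):z(x,t)\in I\}$. Following [14], we run a copy of the plant in each cell:

$$
\begin{cases}
\partial_t\hat z=\Delta\hat z+f_I(\hat z)&\text{in each }D_I,\\
\hat z=h&\text{where }h\in\Theta,\\
\hat z=U\ \text{ on }\partial\Omega,&\hat z(\cdot,0)=\hat z^0.
\end{cases}
\tag{2.5}
$$

Here $\hat z^0$ is any Borel function *consistent* with the first image. This means that $\hat z^0(x)\in\overline I$ if $z^0(x)\in I$, and $\hat z^0(x)=z^0(x)$ if $z^0(x)\in\Theta$.

The cells need not be regular, so we interpret (2.5) through Duhamel's formula. Let $B$ be Brownian motion with generator $\Delta$, started at $0$. For $(x,t)\in D_I$, let $Y_s=(x+B_s,t-s)$, and let $\tau\le t$ be the exit time of $Y$ from $D_I$. At exit points put $g=\hat z^0$ on $\Omega\times\{0\}$ and $g=z$ elsewhere. In the second case $g$ is a threshold or a value of $U$, so it is known. Define

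$$
(\mathscr Tw)(x,t)=\mathbb E\Big[e^{-\Lambda\tau}g(Y_\tau)+\int_0^\tau e^{-\Lambda s}H(w(Y_s))\,ds\Big],\qquad H(s)=f_I(s)+\Lambda s.
$$

The function $H(s)=f(P_Is)+\Lambda P_Is$ is bounded, nondecreasing and $2\Lambda$-Lipschitz. On each finite time interval, $\mathscr T$ is therefore an order-preserving contraction of the bounded Borel functions, in the norm $\sup e^{-4\Lambda t}|w|$. Its unique fixed point is the solution $\hat z$ in $D_I$. It depends only on past data. Iterating $\mathscr T$ shows that

$$
v\ge\mathscr Tv\ \Longrightarrow\ v\ge\hat z,\qquad v\le\mathscr Tv\ \Longrightarrow\ v\le\hat z.
\tag{2.6}
$$

We also use Dynkin's inequality, which follows from Itô's formula by localization. If $v\in C^{2,1}(D_I)$ is continuous up to the boundary and $(\partial_t-\Delta+\Lambda)v\ge F$ with $F$ bounded, then

$$
v(x,t)\ge\mathbb E\Big[e^{-\Lambda\tau}v(Y_\tau)+\int_0^\tau e^{-\Lambda s}F(Y_s)\,ds\Big].
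\tag{2.7}
$$

**Theorem 2.** *Let $I,\gamma,\kappa,L,\varepsilon$ be as in Lemma 1. For every bounded open $\Omega$, every trajectory and every consistent $\hat z^0$,*

$$
|\hat z-z|\le(1+\varepsilon^{-1})\,e^{-\gamma t}\,\|\hat z^0-z^0\|\qquad\text{in }D_I.
\tag{2.8}
$$

*In particular, if $0<\gamma<\kappa\le\kappa(\Theta)$ and $f'\le L$ on $J$, with $L\ge0$, then (2.8) holds in all of $\Omega\times(0,T)$.*

*Proof.* Put $\sigma(t)=\varepsilon^{-1}e^{-\gamma t}\|\hat z^0-z^0\|$ and $v=S_{\sigma(t)}(z)$. Clearly $v\ge z$. At exit points in $\Omega\times\{0\}$, both $z^0$ and $\hat z^0$ lie in $\overline I$, where $\phi\ge\varepsilon$. So $v\ge\hat z^0$ there by (2.3), and $v\ge g$ at all exit points.

Mollify $S_\sigma(s)$ in $s$, and call the resulting concave functions $S^n_\sigma$. For $v_n=S^n_{\sigma(t)}(z)$, concavity gives

$$
(\partial_t-\Delta)v_n\ge\dot\sigma\,\partial_\sigma S^n_\sigma(z)+(S^n_\sigma)'(z)f(z).
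$$

Since $S$ is $C^1$ in $(\sigma,s)$, the right side converges uniformly to

$$
\phi(v)\Big(-\gamma\sigma+\frac{f(z)}{\phi(z)}\Big)\ge f_I(v),
$$

where we used (2.4). Apply (2.7) to $v_n$ and let $n\to\infty$. This gives $v\ge\mathscr Tv$, so $\hat z\le v\le z+(1+\varepsilon)\sigma$ by (2.6).

The convex map $S_{-\sigma(t)}$ gives $\hat z\ge z-(1+\varepsilon)\sigma$ in the same way. ∎

Moving cells can be avoided. Let $J$ be compact and write $\tilde f=f\circ P_J$. Consider the Luenberger observer

$$
\partial_t\hat z=\Delta\hat z+\tilde f(\hat z)+\mu\big(h-q(\hat z)\big)\ \text{ in }\Omega,\qquad \hat z=U\ \text{ on }\partial\Omega.
\tag{2.9}
$$

As usual for a relay, $q(\hat z)$ stands for a measurable selection from $[q(\hat z-),q(\hat z+)]$. Suppose that $\Omega$ is smooth and that $\hat z^0\in C(\overline\Omega)$ agrees with $U(\cdot,0)$ on $\partial\Omega$. Then (2.9) has a unique continuous solution lying in $W^{2,1}_{p,\mathrm{loc}}$ for all $p<\infty$. Existence follows by mollifying $q$ and using parabolic estimates, since $q(s)-s$ is bounded. Uniqueness follows from the monotonicity of $q$ and the maximum principle.

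**Theorem 3.** *Let $J$ be compact with finitely many bands, and let $0<\gamma<\kappa(\Theta)$. There are $C$ and $\mu_0$, depending only on $f,\Theta,\gamma$, with the following property. Let $\Omega$ be smooth and let $z$ be a trajectory with $|\nabla z|\le A$. Suppose that $h=q(\tilde z)$ for a measurable $\tilde z$ with $|\tilde z-z|\le\delta$. If $\mu\ge\mu_0(1+A^2)$, the solution of (2.9) satisfies*

$$
\|\hat z(t)-z(t)\|\le C\big(e^{-\gamma t}\|\hat z^0-z^0\|+\delta\big).
$$

*Proof.* Let $\phi$ be continuous on $\mathbb R$, equal on each band to a positive multiple of the weight of Lemma 1, and constant on each interval outside the bands. Then $c_1\le\phi\le c_2$ for some positive constants. Let $L$ be the Lipschitz constant of $\tilde f$.

For $\sigma\ge0$ and $b=S_\sigma(a)$, put $Q=q(b+)-q(a)\ge0$. There is $C_1$ such that, away from the corners of $\phi$,

$$
\frac{\tilde f(b)}{\phi(b)}-\frac{\tilde f(a)}{\phi(a)}\le-\gamma\sigma+C_1Q,\qquad
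\frac{\phi'(b)-\phi'(a)}{\phi(a)^2}\le C_1Q.
\tag{2.10}
$$

The first inequality holds at corners too. To prove it, use (2.2) on the bands, and note that the part of $[a,b]$ outside the bands has length at most $Q$. In the second, the left side is bounded, and it is positive only if $(a,b)$ contains an end of a band. In that case $Q$ is at least half the length of the shortest band.

Now take

$$
\sigma(t)=c_1^{-1}\big(e^{-\gamma t}\|\hat z^0-z^0\|+L\delta/\gamma\big),\qquad a=z+\delta,\qquad v=b=S_{\sigma(t)}(a).
$$

Then $v\in W^{2,1}_{\infty,\mathrm{loc}}$ and $v\ge\hat z$ on the parabolic boundary. Also $\nabla z=0$ a.e. where $a$ or $b$ is a corner. We have $f(z)\ge\tilde f(a)-L\delta$ and $\dot\sigma+\gamma\sigma=L\delta/c_1$. So (2.3) and (2.10) give, almost everywhere,

$$
\frac{(\partial_t-\Delta)v}{\phi(b)}
=\dot\sigma+\frac{f(z)}{\phi(a)}-\frac{\phi'(b)-\phi'(a)}{\phi(a)^2}|\nabla z|^2
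\ge\frac{\tilde f(b)}{\phi(b)}-C_1(1+A^2)Q.
$$

Choose $\mu_0=c_2C_1$. Since $h\le q(a)$, we obtain

$$
(\partial_t-\Delta)v\ge\tilde f(v)+\mu\big(h-q(v+)\big).
$$

On the open set $\{\hat z>v\}$, every selection of $q(\hat z)$ is at least $q(v+)$. Hence $(\partial_t-\Delta)(\hat z-v)\le L(\hat z-v)$ there, and the maximum principle shows that this set is empty. Thus $\hat z-z\le\delta+c_2\sigma$. The lower bound follows by changing the sign of the state. ∎

With $\delta=0$, convergence is exact although the output is quantized. A pixelated image is covered by taking $\delta$ to be the largest oscillation of $z$ over a pixel.

### 2.3. Optimality of the Decay Rate

In this subsection an *observer* is any rule that produces an estimate from $\Omega,f,U$ and $h$. We construct trajectories that stay in one band, so that their measurements coincide. For a steady state $z_*$, let $\lambda(\Omega)$ be the principal Dirichlet eigenvalue of $-\Delta-f'(z_*)$ on $\Omega$.

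**Lemma 4.** *Let $d\ge2$, let $s_0$ lie in a band $I=(\alpha,\beta)$, and let $\gamma>m(s_0)-f'(s_0)$ and $M>0$. There are smooth bounded domains $\Omega_r$, $0\le r\le1$, decreasing and depending smoothly on $r$, and a solution $z_*:\overline{\Omega_0}\to I$ of $-\Delta z_*=f(z_*)$, such that*

$$
\lambda(\Omega_0)<\gamma,\qquad\lambda_1(\Omega_1)>M.
$$

*If $f(s_0)>0$, then $\max z_*$ can be made smaller than any given number above $s_0$.*

*Proof.* If $f(s_0)=0$, take $z_*\equiv s_0$ and concentric balls. Otherwise we may assume by symmetry that $f(s_0)>0$. Choose $b\in(\alpha,s_0)$ and $\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi^2=1$ and

$$
\frac{f(s_0)}{s_0-b}-f'(s_0)+\int|\nabla\chi|^2<\gamma.
\tag{2.11}
$$

*A periodic solution with point sinks.* Let $G$ be the Green function of the unit torus, so that $-\Delta G=\delta_0-1$. On the unit cube centered at $0$, it differs from the fundamental solution $E(|x|)$ by a bounded function. Here $E$ is decreasing, and $E(0+)=\infty$ because $d\ge2$. For $F\in L^1(\mathbb T^d)$ with mean $\bar F$, and for $\ell>0$, put

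$$
Z=s_0+\ell^2(G*F-\bar FG).
$$

For small $\ell$, the map $F\mapsto f(P_IZ)$ is a contraction of $L^1(\mathbb T^d)$. Its fixed point is bounded by $\sup_I|f|$. As $\ell\to0$, we therefore have $Z\to s_0$ in $L^1$, $\bar F\to f(s_0)>0$, and

$$
Z(x)=s_0-\ell^2\bar FE(|x|)+O(\ell^2)
\tag{2.12}
$$

uniformly on the cube. The function $z_*(x)=Z(x/\ell)$ solves $-\Delta z_*=f(P_Iz_*)$ off the lattice $\ell\mathbb Z^d$.

Define $\rho$ by $\ell^2\bar FE(\rho)=s_0-(\alpha+b)/2$, so that $\rho\to0$. For small $\ell$, (2.12) shows that $z_*<b$ within distance $\ell\rho$ of the lattice. At distance at least $\ell\rho$, it gives $\alpha<z_*\le s_0+O(\ell^2)$.

*The domains.* Take an integer $n$ and a smooth convex domain $\mathcal B\supset\operatorname{supp}\chi$ with

$$
\ell\,[-n-\tfrac14,n+\tfrac14]^d\subset\mathcal B\subset\ell\,(-n-\tfrac12,n+\tfrac12)^d.
$$

Remove from $\mathcal B$ the closed balls centered at its lattice points, with a common radius that increases from $\ell\rho$ to $\ell/8$. This defines $\Omega_r$. The Poincaré inequality on each lattice cube gives $\lambda_1(\Omega_1)\ge c_d\ell^{-2}$, which exceeds $M$ for small $\ell$.

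*The eigenvalue.* Let $u=(z_*-b)^+$. Then $u\chi\in H_0^1(\Omega_0)$. Testing the equation with $u\chi^2$ gives

$$
\int|\nabla(u\chi)|^2=\int f(z_*)u\chi^2+\int u^2|\nabla\chi|^2.
$$

As $\ell\to0$, $u$ stays bounded and $z_*\to s_0$ in measure on $\operatorname{supp}\chi$. The Rayleigh quotient of $u\chi$ for $-\Delta-f'(z_*)$ thus tends to the left side of (2.11). ∎

**Theorem 5.** *Let $d\ge2$.*

*(a) For every $\gamma>\max\{\kappa(\Theta),0\}$, some smooth bounded domain carries two global trajectories with the same time-independent input and the same measurement, such that $\|z_1(t)-z_2(t)\|_{L^1}\ge ce^{-\gamma t}$ with $c>0$.*

*(b) If $\kappa(\Theta)<0$, some smooth bounded domain carries two distinct steady states with the same input and the same measurement.*

*(c) Suppose that $f$ is convex on a band $I=(\alpha,\beta)$, and that $f(s_0)>0$ and $m(s_0)<f'(s_0)$ at some $s_0\in I$. Then the steady states in (b) can be taken at any prescribed distance $\eta\in(0,\beta-s_0)$ in the supremum norm.*

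*Proof.* (a) Choose a band $I$ and $s_0\in I$ with $m(s_0)-f'(s_0)<\gamma$. Apply Lemma 4 with $M=\gamma+\sup_I|f'|$, so that $\lambda(\Omega_1)>\gamma$. By continuity, $0<\lambda(\Omega_r)<\gamma$ for some $r$. Let $\psi>0$ be the principal eigenfunction on this domain.

For small $\eta>0$, the function $z_*+\eta\psi$ is a supersolution with values in $I$, and $z_*+\eta e^{-\gamma t}\psi$ is a subsolution. The solution with initial value $z_*+\eta\psi$ and input $z_*|_{\partial\Omega_r}$ stays between them. Take this solution and $z_*$.

(b) Choose $s_0\in I$ with $m(s_0)<f'(s_0)$. Apply Lemma 4 with $\gamma=0$ and $M=1+\sup_I|f'|$. Let $\lambda=\lambda(\Omega_0)<0$, with eigenfunction $\psi>0$. Choose $\eta>0$ such that $\max z_*+\eta<\beta$ and

$$
f(z_*+e)-f(z_*)\ge\big(f'(z_*)+\lambda/2\big)e\qquad\text{for }0\le e\le\eta.
\tag{2.13}
$$

On this range, $R(e)=f(z_*+e)-f(z_*)+Me$ is increasing in $e$, and $e\le R(e)\le2Me$.

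For $e\in C(\overline{\Omega_0})$ with $0\le e\le\eta$, let $\mathscr K_re$ be the solution of

$$
(-\Delta+M)w=R(e)\ \text{ in }\Omega_r,\qquad w=0\ \text{ on }\partial\Omega_r,
$$

extended by zero. These functions are nonnegative and uniformly Lipschitz. Uniqueness for the Dirichlet problem then shows that $(r,e)\mapsto\mathscr K_re$ is continuous and compact.

Suppose that no $\mathscr K_r$ has a fixed point of norm $\eta$. Then its fixed point index on $\{\|e\|<\eta\}$, in the cone of nonnegative functions, does not depend on $r$. We compute it at both ends using [1, Lemma 12.1]. That lemma gives index $1$ if $e=t\mathscr K_re$ has no solution of norm $\eta$ with $0\le t\le1$. It gives index $0$ if $e=\mathscr K_re+t\psi$ has no solution of norm $\eta$ with $t\ge0$.

If $e=t\mathscr K_1e$ with $0\le t\le1$, then $\int|\nabla e|^2\le M\int e^2$. Since $\lambda_1(\Omega_1)>M$, we get $e=0$. So the index is $1$.

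If $e=\mathscr K_0e+t\psi$ with $t\ge0$, then $w=\mathscr K_0e$ satisfies $0\le w\le e$. By (2.13),

$$
-\Delta w\ge R(w)-Mw\ge\big(f'(z_*)+\lambda/2\big)w.
$$

Testing with $\psi$ gives $\frac\lambda2\int w\psi\ge0$. Hence $w=0$, and then $e=0$. So the index is $0$, a contradiction.

Therefore some $\mathscr K_r$ has a fixed point $e$ of norm $\eta$. The steady states $z_*$ and $z_*+e$ on $\Omega_r$ take values in $I$ and agree on the boundary.

(c) By convexity, (2.13) holds whenever $z_*+e\in I$. Lemma 4 lets us arrange $\max z_*<\beta-\eta$. ∎

An observer returns the same estimate for both trajectories in Theorem 5. Together with Theorem 2, this gives the main conclusion of the paper.

> If $d\ge2$, $f'$ is bounded above on $J$ and $\kappa(\Theta)>0$, then $\kappa(\Theta)$ is the supremum of the exponential rates that observers can achieve on all smooth bounded domains in $\mathbb R^d$.

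### 2.4. Sensor Placement Strategy

Fix a compact range $J$ and a target $\kappa\ge0$. For $s\in J$ with $f'(s)+\kappa>0$, let $K_s$ be the closed segment joining $s$ to the damped Newton iterate

$$
s-\frac{f(s)}{f'(s)+\kappa}.
$$

**Proposition 6.** *A closed set $\Theta$ with convex hull $J$ satisfies $\kappa(\Theta)\ge\kappa$ if and only if it meets every $K_s$. The least number of interior thresholds needed equals the supremum of the sizes of finite, pairwise disjoint families of segments $K_s\subset\operatorname{int}J$. Both may be infinite.*

*Proof.* Let $s$ lie in a band $I$. The inequality $m(s)\ge f'(s)+\kappa$ is automatic if $f'(s)+\kappa\le0$. Otherwise it says exactly that $K_s\not\subset I$. This proves the first assertion.

Segments not contained in $\operatorname{int}J$ contain an end of $J$. For the others we use the classical greedy argument, attributed to Gallai. In a finite family, mark the smallest right endpoint, discard the segments containing it, and repeat. The marked points meet every segment, and they are right endpoints of pairwise disjoint segments. So if at most $n$ segments are pairwise disjoint, every finite subfamily is met by $n$ points. By compactness of $J^n$, the same holds for the whole family. The reverse inequality is clear. ∎

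If every zero of $f$ in $J$ has $f'<-\kappa$, the lengths of the $K_s$ are bounded below, and finitely many thresholds suffice. Near a zero with $f'>0$, and for $\kappa>0$, the neighboring segments shrink to that zero without containing it. The thresholds must then accumulate there. Sections 4.2 and 4.3 return to this case.

## 3. Controller Design

In this section $\Omega$ is a smooth bounded domain, $\Gamma_1\subset\partial\Omega$ is nonempty and relatively open, $|f'|\le L$ on $\mathbb R$, and $J=\mathbb R$. Let $z^r$ be a global trajectory with input $U^r$. The control may differ from $U^r$ only on $\Gamma_1$. The stabilization problem of [14] corresponds to $f(0)=0$ and $z^r=0$. We do not use the linear controller of [14]. Ours is nonlinear and is built from null controllability [9, 11].

For every $\kappa>0$ there are thresholds with $\kappa(\Theta)\ge\kappa$. It is enough to take the zeros of $f$ and to subdivide $\{f\ne0\}$ into bands on which $|f|\ge(L+\kappa)|I|$.

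### 3.1. Preliminaries

We use [9, Theorem 3.1] in the following form. Let $\mathcal O$ be a smooth bounded domain and $\omega\subset\mathcal O$ a nonempty open set. If $|a(x,t)|\le L$, every $y^0\in L^2(\mathcal O)$ can be steered to zero in time $1/2$ through

$$
\partial_ty-\Delta y=ay+v\mathbf 1_\omega,\qquad y|_{\partial\mathcal O}=0,
\tag{3.1}
$$

by a control with $\|v\|_{L^\infty}\le C(\mathcal O,\omega,L)\|y^0\|_{L^2}$. The next lemma is a standard consequence.

**Lemma 7.** *There is $C$ with the following property. For every integer $k\ge0$ and every bounded Borel $\zeta^0$, there is a continuous input on $[k,k+1]$, equal to $U^r$ outside $\Gamma_1$ and at $t=k,k+1$, whose solution with $\zeta(k)=\zeta^0$ satisfies*

$$
\zeta(k+1)=z^r(k+1),\qquad\sup_{k\le t\le k+1}\|\zeta(t)-z^r(t)\|\le C\|\zeta^0-z^r(k)\|.
$$

*Proof.* Use $U^r$ up to time $k+\frac12$. Then $y^0=(\zeta-z^r)(k+\frac12)$ is continuous, vanishes on $\partial\Omega$, and has norm at most $e^L\|\zeta^0-z^r(k)\|$. Enlarge $\Omega$ across $\Gamma_1$ to a smooth domain $\mathcal O$, choose $\omega\subset\mathcal O\setminus\overline\Omega$, and extend $y^0$ by zero.

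For $\xi\in L^2(\mathcal O\times(k+\frac12,k+1))$, put $a=\mathbf 1_\Omega\int_0^1f'(z^r+s\xi)\,ds$. Associate with $\xi$ all solutions of (3.1) that go from $y^0$ to $0$ with a control obeying the stated bound. This set-valued map has nonempty convex values and a closed graph, and its values lie in a fixed compact subset of $L^2$. By Kakutani's theorem it has a fixed point $y$.

The function $y$ is continuous up to the boundary, and the maximum principle gives $|y|\le C\|y^0\|$. Take $\zeta=z^r+y$ in $\Omega$ and $U=U^r+y|_{\partial\Omega}$. ∎

### 3.2. Output Feedback Control

Run the observer (2.5), with $\hat z^0(x)$ the consistent value nearest to $z^r(x,0)$. On each interval $[k,k+1]$, apply the input that Lemma 7 gives for $\zeta^0=\hat z(k)$. This defines the closed loop causally.

**Theorem 8.** *Under the assumptions of this section, let $0<\gamma<\kappa(\Theta)$. There is $C$ such that, for every $z^0\in C(\overline\Omega)$ equal to $U^r(\cdot,0)$ on $\partial\Omega$,*

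$$
\|z(t)-z^r(t)\|\le Ce^{-\gamma t}\|z^0-z^r(0)\|,\qquad t\ge0.
$$

*Proof.* Let $E_0=\|z^0-z^r(0)\|$. The choice of $\hat z^0$ gives $\|\hat z^0-z^0\|\le E_0$. Theorem 2 holds for every input, so $\|\hat z(k)-z(k)\|\le Ce^{-\gamma k}E_0$.

On $[k,k+1]$, the plant and the planned solution $\zeta$ have the same input. Hence $\|z(t)-\zeta(t)\|\le Ce^Le^{-\gamma k}E_0$. At $t=k+1$ this bounds $\|z(k+1)-z^r(k+1)\|$. It follows that $\|\hat z(k)-z^r(k)\|\le C'e^{-\gamma k}E_0$ for all $k\ge0$. Lemma 7 then bounds $\zeta-z^r$ on $[k,k+1]$, and the triangle inequality completes the proof. ∎

## 4. Illustrative Examples

### 4.1. A reaction with blow-up

Let $f(s)=Le^s$ with $L>0$, and let $\Theta=\{0,b,2b,\dots\}$. Every Newton step has length $1$.

Suppose that $b<1$. On the band $(\alpha,\alpha+b)$ we have $\kappa_I\ge Le^\alpha(b^{-1}-1)$ and $f'\le Le^{\alpha+b}$. The ratio of these bounds does not depend on $\alpha$ or $L$. Apply Theorem 2 on each band, with $\gamma$ equal to half the first bound. For every nonnegative solution this gives

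$$
\|\hat z(t)-z(t)\|\le C_b\,e^{-L(b^{-1}-1)t/2}\,\|\hat z^0-z^0\|
$$

as long as the solution exists, even if it blows up. If $b>1$ and $d\ge2$, Theorem 5(b) excludes reconstruction on some domain. The critical spacing is therefore $1$ for every $L$.

### 4.2. The unbalanced bistable reaction

Let $f(s)=Ls(1-s)(s-a)$ with $L>0$ and $0<a<\frac12$. Take $J=[0,1]$ and $d\ge2$. Say that $\Theta$ has *accuracy* $\varepsilon$ if, on every smooth bounded domain, some observer achieves $\limsup_{t\to\infty}\|\hat z(t)-z(t)\|\le\varepsilon$ for all global trajectories. Let $n(\varepsilon)$ be the least size of such a set. Reading the state directly from the image would take about $1/(2\varepsilon)$ thresholds.

**Theorem 9.** *As $\varepsilon\to0$,*

$$
n(\varepsilon)=\log_2\log(1/\varepsilon)+O(1),
$$

*where the bound on the error term depends only on $a$.*

*Proof.* We have $f'(a)>0$ and $f''(a)>0$. So there are constants $0<k<K$ and $0<r<1/K$, depending only on $a$, such that $f',f''>0$ on $[a-r,a+r]\subset(0,1)$ and

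$$
kx^2\le N(a+x)-a<Kx^2\qquad\text{for }0<|x|\le r.
$$

*Upper bound.* On $[0,a-r]\cup[a+r,1]$, the zeros of $f$ have $f'<0$. By Section 2.4, a fixed number of thresholds gives $\kappa_I>0$ on all bands there. Add the thresholds $a-\varepsilon$, $a$ and $a+x_j$, where $x_0=r$ and $x_{j+1}=Kx_j^2$, stopping when $x_j\le\varepsilon$. Since $Kx_j=(Kr)^{2^j}$, this takes $\log_2\log(1/\varepsilon)+O(1)$ points.

On the two bands adjacent to $a$, use $h$ itself as the estimate. On the closure of every other new band, $f\ne0$ and $N(s)\notin\overline I$. Hence $\kappa_I>0$, and Theorem 2 applies.

*Lower bound.* Let $\Theta$ have accuracy $\varepsilon$. Adding $a$ and $a+r$ preserves this property. Consider a band $(a+x',a+x)\subset(a,a+r)$ with $x>6\varepsilon$.

If $x'<kx^2/4$, then $s_0=a+x/2$ and $N(s_0)$ both lie in this band. Theorem 5(c) then gives indistinguishable steady states at distance $x/3>2\varepsilon$, which is impossible. So $x'\ge kx^2/4$.

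List the thresholds $a+x_j$ downward from $x_0=r$. Then $kx_j/4\ge(kr/4)^{2^j}$ up to and including the first $j$ with $x_j\le6\varepsilon$. This index is at least $\log_2\log(1/\varepsilon)-O(1)$. ∎

### 4.3. The Allen–Cahn equation

Let $f(s)=L(s-s^3)$ with $L>0$. For $0<b<1$, the set $\Theta=\{-1,1\}\cup[-b,b]$ has $\kappa(\Theta)\ge2Lb^2$. So Theorems 2 and 3 apply to a sensor that saturates outside an arbitrarily narrow window.

Now take $\Theta=\{-1,0,1\}$. For $|z|<1$, the measurement is just the sign of $z$. Here $m-f'=2Ls^2$, so $\kappa(\Theta)=0$ and we are in the critical case. The margin is lost only where $z$ is small. That set has small volume, which allows the principle behind [14] to supply the missing decay.

**Theorem 10.** *Let $\Omega$ be a bounded domain and let $L,\delta>0$. There are $C,p>0$, depending only on $\Omega,L,\delta$, with the following property. Let $z$ be a global trajectory, with any input, such that $|z|<1$ and $\|z(t)\|_{L^2}\ge\delta$ for all $t$. Then the observer (2.5), started from $\hat z^0=\operatorname{sign}z^0$, satisfies*

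$$
\|\hat z(t)-z(t)\|\le Ce^{-pt}.
$$

*Proof.* By symmetry we work in $D_I$ with $I=(0,1)$.

*Step 1: a linear bound.* Define

$$
w(x,t)=\mathbb E\Big[\exp\Big(\int_0^tf'(z(Y_s))\,ds\Big)\mathbf 1_{\{\tau=t\}}\Big].
$$

The Markov property gives the Feynman–Kac identity

$$
w(x,t)=\mathbb E\Big[e^{-\Lambda\tau}\mathbf 1_{\{\tau=t\}}+\int_0^\tau e^{-\Lambda s}\big((f'(z)+\Lambda)w\big)(Y_s)\,ds\Big].
$$

For $v=z$ and $F=H(z)$, equality holds in (2.7). At exit points, $0\le g-z\le\mathbf 1_{\{\tau=t\}}$. Since $H$ is concave on $[0,\infty)$, we have $H(z+w)\le H(z)+(f'(z)+\Lambda)w$. Thus $z\le\mathscr Tz$ and $z+w\ge\mathscr T(z+w)$. By (2.6),

$$
0\le\hat z-z\le w.
$$

*Step 2: small values occupy small volume.* Let $\omega(\eta)$ be the supremum of $|\{x\in\Omega:|z(x,t)|<\eta\}|$ over all $t\ge1$ and all trajectories allowed in the theorem. We claim that $\omega(\eta)\to0$ as $\eta\to0$.

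Otherwise there are $z_n$, $t_n\ge1$ and $\eta_n\to0$ for which these sets have measure at least some $c>0$. By interior estimates, a subsequence of $z_n(\cdot,t_n+\cdot)$ converges locally uniformly on $\Omega\times(-1,1)$ to a solution $z_\infty$. Bounded convergence gives $\|z_\infty(0)\|_{L^2}\ge\delta$. On the other hand, $z_\infty(\cdot,0)$ vanishes on the upper limit of the sets, which has measure at least $c$. Solutions of a semilinear heat equation with analytic nonlinearity are real analytic in $x$ [10]. Since $\Omega$ is connected, this is a contradiction.

The density of $B_s$ is at most $(4\pi s)^{-d/2}$. So, from any starting point, the expected time that $(Y_s)_{0\le s\le1}$ spends in $\{|z|<\eta\}\cap(\Omega\times[1,\infty))$ is at most

$$
\varrho(\eta)=\int_0^1\min\{1,(4\pi s)^{-d/2}\omega(\eta)\}\,ds.
$$

This tends to $0$ with $\eta$. Choose $\eta$, $p$, $\eta'$ and $\varepsilon$, in this order, so that

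$$
(L+3)\varrho(\eta)\le\tfrac14,\qquad
p=\min\Big\{\frac12,\frac{2L\eta^2}{L+3}\Big\},\qquad
\frac Lp\,\varrho(\eta')\le\tfrac14,\qquad
\varepsilon=\frac{p\eta'}L.
$$

Put

$$
W=(L+3)\mathbf 1_{\{|z|<\eta\}}+\frac Lp\,\mathbf 1_{\{|z|<\eta'\}}
$$

on $\Omega\times[1,\infty)$, and $W=0$ elsewhere. Then $\mathbb E\int_0^1W(Y_s)\,ds\le\frac12$ from every starting point. By Khas'minskii's lemma [12], this bound implies $\mathbb E\exp\int_0^1W(Y_s)\,ds\le2$. The Markov property then gives

$$
\mathbb E\exp\int_0^tW(Y_s)\,ds\le2^{t+1}.
\tag{4.1}
$$

*Step 3: interpolation.* In $D_I$, the function $z+\varepsilon$ solves the heat equation with the bounded potential $V_0=f(z)/(z+\varepsilon)$. Hence $(z+\varepsilon)(Y_s)\exp\int_0^sV_0(Y_u)\,du$, stopped at $\tau$, is a bounded martingale. Therefore

$$
\mathbb E\Big[e^{\int_0^tV_0(Y_s)ds}\,\mathbf 1_{\{\tau=t\}}\Big]\le1+\varepsilon^{-1}.
\tag{4.2}
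$$

Define $V_1$ by $f'(z)=(1-p)V_0+pV_1$. Since $V_0\le L$ and

$$
f'(z)-V_0=\frac{L(1-z^2)\varepsilon}{z+\varepsilon}-2Lz^2,
$$

we have

$$
V_1\le L+\min\Big\{\frac{\eta'}z,\frac Lp\Big\}-\frac{2Lz^2}p.
$$

So $V_1\le W-2$ at times at least $1$, and $V_1\le L+L/p$ at all times. By (4.1),

$$
\mathbb E\Big[e^{\int_0^tV_1(Y_s)ds}\,\mathbf 1_{\{\tau=t\}}\Big]\le Ce^{-2t}2^t\le Ce^{-t}.
\tag{4.3}
$$

Hölder's inequality with (4.2) and (4.3) gives $w\le(1+\varepsilon^{-1})^{1-p}(Ce^{-t})^p$. Step 1 completes the proof. ∎

The lower bound on $\|z(t)\|_{L^2}$ cannot simply be dropped. If $U=0$ and $L>\lambda_1(\Omega)$ on a smooth domain, all small positive solutions give the same image, and they leave zero at arbitrarily late times.

## 5. Conclusion

For scalar reaction–diffusion equations with known reaction term and boundary input, level-set measurements replace the geometric condition of [14] by a condition on the graph of $f$. When $d\ge2$ and $f'$ is bounded above on the range, a positive $\kappa(\Theta)$ is the exact worst-case rate of state estimation, and a negative one rules out estimation on some domain. Optimal thresholds are found from damped Newton steps, and those needed for convergence do not depend on the strength of the reaction.

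Two questions remain open.

1. The lower bound uses perforated domains. What is the sharp criterion on intervals, or on convex domains?
2. The proofs use the comparison principle. Is there an analogous result for excitable systems such as FitzHugh–Nagumo?

## References

[1] H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Review*, 18:620–709, 1976.

[2] A. Azouani, E. Olson, and E. S. Titi. Continuous data assimilation using general interpolant observables. *Journal of Nonlinear Science*, 24:277–304, 2014.

[3] H. Berestycki and C. Graham. The steady states of strong-KPP reactions in general domains. arXiv:2212.06611, 2022.

[4] H. Brezis and L. Oswald. Remarks on sublinear elliptic equations. *Nonlinear Analysis*, 10:55–64, 1986.

[5] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, 1997.

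[6] A. Collin, D. Chapelle, and P. Moireau. A Luenberger observer for reaction–diffusion models with front position data. *Journal of Computational Physics*, 300:288–307, 2015.

[7] A. Collin, T. Kritter, C. Poignard, and O. Saut. Joint state-parameter estimation for tumor growth model. *SIAM Journal on Applied Mathematics*, 81:355–377, 2021.

[8] G. Del Sarto, M. Hieber, F. Palma, and T. Zöchling. Continuous data assimilation for semilinear parabolic equations: a general approach by evolution equations. arXiv:2602.20769, 2026.

[9] E. Fernández-Cara and E. Zuazua. Null and approximate controllability for weakly blowing up semilinear heat equations. *Annales de l'Institut Henri Poincaré C*, 17:583–616, 2000.

[10] A. Friedman. On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations. *Journal of Mathematics and Mechanics*, 7:43–59, 1958.

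[11] A. V. Fursikov and O. Yu. Imanuvilov. *Controllability of Evolution Equations*. Lecture Notes Series 34, Seoul National University, 1996.

[12] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4:309–318, 1959.

[13] M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

[14] K. Liu, H.-C. Zhou, Z.-J. Han, and X. Peng. Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain. arXiv:2601.11948, 2026.

[15] W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34:683–696, 1998.

[16] M. C. Rochoux, A. Collin, C. Zhang, A. Trouvé, D. Lucor, and P. Moireau. Front shape similarity measure for shape-oriented sensitivity analysis and data assimilation for Eikonal equation. *ESAIM: Proceedings and Surveys*, 63:258–279, 2018.

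[17] S. S. Rodrigues. Semiglobal oblique projection exponential dynamical observers for nonautonomous semilinear parabolic-like equations. arXiv:2011.05222, 2020.

[18] H. F. Weinberger. Invariant sets for weakly coupled parabolic and elliptic systems. *Rendiconti di Matematica*, 8:295–310, 1975.
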